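\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Price of Reordering for Age-Optimal Updates\\ in Time-Varying Multihop Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known age-optimal policies for multihop networks rely on transmission times that are drawn independently at every hop. We study one update flow in a store-and-forward network whose topology, packet lengths, time-varying link rates, and transmission errors are arbitrary. Let $K$ be the largest number of packets that reach the gateway in the reverse order of their generation. We prove that a local causal policy, run on links that are $4K$ times faster, has an age no larger than that of any offline policy on the original links, at every node and every instant. The factor $4K$ is exact for every $K$: below it, no causal policy has a bounded competitive ratio for the instantaneous age. If the packet lengths differ by a factor of at most $R$, the required speedup is $\Theta(\min\{K,1+\log R\})$. For the time-average age in time-varying two-hop networks, the ratio at the worst node is unbounded at any speedup below $4$ with in-order arrivals, and at any finite speedup when reordering and lengths are unrestricted. In contrast, if the links are error-free and each rate varies within a factor $\rho$, then a causal policy with no speedup is within a factor $13\rho$ of the minimum time-average age at all nodes, for any lengths and any reordering.
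\end{abstract}

\section{Introduction}
Remote monitoring and control systems depend on recent information, which often has to cross several links to reach its users. The updates may differ greatly in length, and the links may fade, fail, or exist only while two mobile nodes are in range.

Freshness is measured by the \emph{age-of-information} \cite{kaul}. A node whose freshest update at time $t$ was generated at time $U(t)$ has age $\Delta(t)=t-U(t)$. See \cite{survey} for a survey.

Our starting point is the work of Bedewy, Sun, and Shroff \cite{bedewy17}. For independent exponential transmission times, they proved that the preemptive Last Generated First Served (LGFS) policy stochastically minimizes the age at all nodes at once, for any topology and any arrival order at the gateway. For general independent transmission times, they proved optimality of non-preemptive LGFS among non-preemptive work-conserving policies. In \cite{bedewy19}, they added a near-optimality result for trees with New-Better-than-Used transmission times. All of these results assume independence across links and over time. This assumption, a form of Kleinrock's \cite{kleinrock}, fails when packets of different lengths keep their lengths from hop to hop, or when the channels have memory.

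Packet lengths have been used for age scheduling on a single link. Size-based policies were compared in \cite{liu}. Saurav and Vaze \cite{saurav} proved that a variant of the shortest-remaining-time rule is $4$-competitive for the average age on one link, with arbitrary generation times and lengths. Comparing a causal policy on faster hardware with an offline optimum is a standard method in scheduling \cite{kp}. For the \emph{throughput} of one link with adversarial errors, a speedup of $2$ suffices when the lengths divide one another \cite{jkl}, and the speedup required for general lengths was shown in \cite{bohm} to lie between $2.618$ and $4$.

In this paper, we ask how much of the network-wide optimality of \cite{bedewy17} remains when all probabilistic assumptions are removed. The answer depends on the arrival order, which costs nothing in \cite{bedewy17}. Let $K$ be the largest number of packets that arrive in reverse order, and let $R$ bound the ratio of any two packet lengths. For a single flow with store-and-forward relaying, our contributions are the following.
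\begin{itemize}
\item We give a local causal policy that, with speedup $4\min\{K,1+\lceil\log_2R\rceil\}$, matches every offline policy at every node and every instant (Theorem~\ref{thm1}). This holds for all topologies, rate functions, and error patterns. The speedup does not grow with the number of hops.
\item We prove that $4K$ is the exact threshold for every $K$ when lengths are unrestricted. Below it, the competitive ratio for the instantaneous age is infinite, even with randomization. For bounded $R$, we determine the threshold within a factor of $8$ (Theorem~\ref{thm2} and Corollary~\ref{cor1}).
\item We show that in time-varying two-hop networks, even the time-average age at the worst node has an unbounded ratio. This holds at any speedup below $4$ with in-order arrivals, and at any finite speedup when $K$ and $R$ are unrestricted (Theorem~\ref{thm3}).
\item For error-free links whose rates vary within a factor $\rho$, we give a causal policy that needs no speedup. It is within a factor $13\rho$ of the optimal time-average age at all nodes, for all $K$ and $R$. A corresponding bound holds for every non-decreasing age penalty (Theorem~\ref{thm4}).
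\end{itemize}

The proofs use three classical ideas: doubling and its optimal constant $4$, known from contract scheduling and online bidding \cite{zcc,ckny}; patience sorting \cite{ad}; and the pigeonhole argument behind Brown's lemma \cite{brown}. We prove the versions that we need.

\section{Model and Formulation}
\subsection{Notations and Definitions}
A \emph{power of two} is a number $2^i$ with $i\in\mathbb{Z}$. For $x>0$, let $\langle x\rangle$ be the smallest power of two that is at least $x$. Thus $x\le\langle x\rangle<2x$.

\begin{definition}\textbf{Reordering Degree:}
The reordering degree of a sequence $s_1,s_2,\ldots$ is the supremum of the lengths of its strictly decreasing subsequences.
\end{definition}

A non-decreasing sequence has degree $1$. Any interleaving of $K$ non-decreasing sequences has degree at most $K$.

\subsection{Network Model}
The network is a finite directed graph with a gateway, node $0$. Each link $e$ has a locally integrable rate function $c_e(t)\ge0$, a locally finite set of \emph{error instants}, and a constant latency $p_e\ge0$. These do not depend on the policy. With \emph{speedup} $\sigma>0$, link $e$ sends $\sigma c_e(t)$ bits per unit time, while its error instants and latency stay the same.

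Packets are stored and forwarded. A node that holds a whole packet may make an \emph{attempt} to send it on any outgoing link. The attempt ends when all bits of the packet have been sent on that link. It succeeds if no error instant of the link lies strictly between its beginning and its end. The sender learns the outcome when the attempt ends. After a successful attempt on link $e$, the packet is delivered $p_e$ time units later. Packets are not split over several routes or coded together, and header overhead is ignored.

\subsection{Scheduling Policy}
The network is empty before time $0$. Packet $k$ has length $x_k>0$, is generated at time $s_k\ge0$, and arrives at the gateway at time $a_k\ge s_k$. Its length and generation time are revealed on arrival. Finitely many packets arrive in any bounded interval. Packets are numbered in order of arrival, with ties ordered by generation time.

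An \emph{instance} consists of a network and a packet sequence. Its reordering degree is that of $(s_k)$, and its \emph{length ratio} is $\sup_{k,m}x_k/x_m$. Arrivals are \emph{in order} if the reordering degree is $1$.

A policy may begin, suspend, resume, or abandon attempts, divide the rate of a link among attempts, and pad packets. It is \textbf{causal} if its decisions depend only on the graph, the past and present of the whole network, and private random numbers. It is \textbf{offline} if it may use the entire instance. Let $\Pi$ be the set of all offline policies with speedup $1$.

\subsection{Performance Metric}
Under policy $\pi$, let $U_{j,\pi}(t)$ be the largest generation time among the packets that have reached node $j$ by time $t$, or $0$ if there are none. The age is $\Delta_{j,\pi}(t)=t-U_{j,\pi}(t)$.

\begin{definition}\textbf{Journey:}
A \emph{timed path} is a path $e_1,\ldots,e_H$ from the gateway, together with intervals $[u_i,w_i]$ such that $u_{i+1}\ge w_i+p_{e_i}$ and link $e_i$ has no error instant in $(u_i,w_i)$. It starts at $u_1$ and ends at $w_H+p_{e_H}$. It is a \emph{journey} of packet $k$ if $u_1\ge a_k$ and $\int_{u_i}^{w_i}c_{e_i}(t)\,dt\ge x_k$ for all $i$.
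\end{definition}

For $j\ne0$, let $U_j^*(t)$ be the largest $s_k$ such that packet $k$ has a journey to $j$ ending by time $t$, or $0$ if there is none. Put $\Delta_j^*(t)=t-U_j^*(t)$. Let $\Delta_0^*$ be the age at the gateway, which is the same for all policies. A policy in $\Pi$ delivers packets only along journeys, and it can follow any one journey. Hence
\begin{equation}\label{envelope}
\Delta_j^*(t)=\min_{\pi\in\Pi}\Delta_{j,\pi}(t).
\end{equation}

\begin{definition}\textbf{Age-Optimality:}
A policy $P$, run with a given speedup, is \emph{age-optimal} on an instance if $\Delta_{j,P}(t)\le\Delta_j^*(t)$ for all nodes $j$ and all $t\ge0$.
\end{definition}

Such a policy is at least as good as every $\pi\in\Pi$ for every non-decreasing functional of the age processes. Examples are the time-average age and the average penalty $\frac1T\int_0^Th(\Delta_j(t))\,dt$ with $h$ non-decreasing \cite{sun}. If the instance is random, with any joint distribution, this sample-path comparison implies the stochastic ordering used in \cite{bedewy17}.

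\section{Age-Optimality Results}
We first give a policy that is age-optimal with enough speedup. We then show that this speedup is needed. Finally, we identify networks in which a constant factor can be achieved without speedup.

\subsection{A Sufficient Speedup}
Plain LGFS is not age-optimal in this model at any speedup. The preemptive version delivers nothing if packets arrive often enough, and the non-preemptive version can be blocked by one long packet. In addition, a short old packet may have to be kept after a long fresh one arrives, because a later link may be able to carry only the short one. Algorithm~\ref{alg1} therefore replaces a packet only by one that is at least as fresh and, after padding, no longer.

\begin{algo}\label{alg1}\textbf{The dyadic LGFS (D-LGFS) policy.}
\begin{enumerate}
\item When packet $k$ arrives, the gateway sets $y_k=\langle x_k\rangle$. It discards $k$ if it has kept an earlier packet $m$ with $s_m\ge s_k$ and $y_m\le y_k$.
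\item Otherwise, the gateway pads $k$ to length $y_k$ and \emph{accepts} it. It assigns $k$ to the lowest-numbered \emph{lane} that is unused or whose last packet was generated no later than $s_k$.
\item Any other node accepts a delivered packet if its number exceeds that of every packet the node has accepted in the same lane. Every accepted packet is at once \emph{offered} to all outgoing links of the accepting node.
\item For each lane, a link keeps a list $Q$ and at most one attempt, with $r$ bits remaining. When packet $m$ is offered, the link deletes every $l\in Q$ with $y_l\ge y_m$ and appends $m$. If there is no attempt, or if $r>y_m$, it abandons any attempt and begins one for $m$.
\item A packet is not removed from $Q$ when its attempt begins. When an attempt ends successfully, its packet is removed if it is still listed. Whenever an attempt ends, the link then begins an attempt for the first packet of $Q$, if there is one.
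\item Each link divides its rate equally among the lanes that have an attempt in progress.
\end{enumerate}
\end{algo}

The policy does not use the topology, the link rates, $K$, $R$, or $\sigma$.

\begin{theorem}\label{thm1}
On every instance with reordering degree at most $K$ and length ratio at most $R$ (one of which may be infinite), D-LGFS is age-optimal with any speedup
\[
\sigma\ge4\min\{K,\,1+\lceil\log_2R\rceil\}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

The minimizing policy in \eqref{envelope} can differ for each node and each instant, and it can devote the whole network to one packet. Theorem~\ref{thm1} says that a single causal policy matches all of these policies together.

\subsection{Necessary Speedups}
The next result shows that the linear dependence on $K$, including its constant, cannot be improved.

\begin{theorem}\label{thm2}
Let $K\ge1$ be an integer, $\sigma<4K$, and $M\ge1$. For every causal policy $P$ with speedup $\sigma$, possibly randomized, there are an instance with reordering degree at most $K$ and a time $t$ such that
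\[
\mathbb{E}[\Delta_{1,P}(t)]\ge M\Delta_1^*(t)>0.
\]
The network is a single error-free link $(0,1)$ with unit rate and zero latency. If $\sigma<(K+1)/2$, the length ratio can also be taken to be at most $2^{K-1}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

Let $\sigma^*(K,R)$ be the infimum of the speedups at which some causal policy is age-optimal on all instances with reordering degree at most $K$ and length ratio at most $R$.

\begin{corollary}\label{cor1}
For every integer $K\ge1$, we have $\sigma^*(K,\infty)=4K$. For $1\le R<\infty$ and $\kappa=\min\{K,1+\lfloor\log_2R\rfloor\}$,
\[
(\kappa+1)/2\le\sigma^*(K,R)\le4(\kappa+1).
\]
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm1}. The lower bounds follow from Theorem~\ref{thm2}, applied with $K$ and with $\kappa$.
\end{proof}

One might expect time averaging to remove the need for speedup, as it does on the single link of \cite{saurav}. In a time-varying network it does not. Call a network \emph{two-hop} if every path from the gateway has at most two links.

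\begin{theorem}\label{thm3}
Let $M>1$, and let $P$ be a causal policy, possibly randomized, with any finite speedup $\sigma$. There are an error-free two-hop instance with time-varying rates and a horizon $T$ such that, with probability at least $1-1/M$, some node $j$ and some $\pi\in\Pi$ satisfy
\[
\int_0^T\Delta_{j,P}(t)\,dt\ge M\int_0^T\Delta_{j,\pi}(t)\,dt.
\]
If $\sigma<4$, the instance can be chosen with $a_k=s_k$ for all $k$, so that arrivals are in order.
\end{theorem}
\begin{proof}
See Appendix~\ref{appC}.
\end{proof}

For a randomized policy, the node $j$ may depend on its random choices. With in-order arrivals, Theorems~\ref{thm1} and~\ref{thm3} give a sharp transition for the time-average age at the worst node. The competitive ratio is at most $1$ at speedup $4$, and it is infinite at every smaller speedup.

\subsection{Bounded Rate Variation Without Speedup}
Call a network \emph{$\rho$-regular} if it is error-free and each link has a constant $\bar c_e>0$ with $\bar c_e/\rho\le c_e(t)\le\bar c_e$ for all $t$. Constant rates correspond to $\rho=1$. Different links may have arbitrarily different rates.

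In such networks, one lane can serve any arrival order. The gateway holds each late packet for a time comparable to its lateness. It then repeats the fresher packets that the late one might displace.

\begin{algo}\label{alg2}\textbf{The replay LGFS (R-LGFS) policy.}
\begin{enumerate}
\item If $a_k=s_k$, packet $k$ is \emph{admitted} at time $a_k$. Otherwise, it is admitted at the first multiple of $g_k=\langle4(a_k-s_k)\rangle$ at or after $a_k$.
\item At each admission time, let $s$ be the smallest generation time among the packets admitted at that time. The gateway injects a new copy of every packet admitted so far whose generation time is at least $s$, in order of generation time.
\item The copies are padded to powers of two, numbered in order of injection, and accepted by the gateway into a single lane. The network follows Steps 3--6 of Algorithm~\ref{alg1} with these numbers.
\end{enumerate}
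\end{algo}

\begin{theorem}\label{thm4}
Consider a $\rho$-regular network with arbitrary packet lengths and arbitrary arrival order. Let $P$ be R-LGFS with speedup $1$. For every node $j$, every $T>0$, and every non-decreasing $h:[0,\infty)\to[0,\infty)$,
\begin{equation}\label{penalty}
\int_0^Th\Big(\frac{\Delta_{j,P}(t)}{13\rho}\Big)dt\le\int_0^Th\big(\Delta_j^*(t)\big)\,dt.
\end{equation}
If arrivals are in order, then D-LGFS with speedup $1$ satisfies \eqref{penalty} with $4\rho$ in place of $13\rho$.
\end{theorem}
\begin{proof}
See Appendix~\ref{appD}.
\end{proof}

Taking $h(x)=x$ bounds the time-average age at all nodes simultaneously. For constant rates and in-order arrivals, the factor $4$ proved for one link in \cite{saurav} is thus achievable at every node of every network.

\section{An Example}
We compare the two transmission models on a line of $H$ error-free links with unit rate and zero latency. Packets are generated as a Poisson process of rate $\lambda$, with $a_k=s_k$.

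If transmission times are independent unit-mean exponentials, then preemptive LGFS is optimal among causal policies \cite{bedewy17}. Its long-run average age at the last node is $1/\lambda+H$ \cite{yates}.

Suppose instead that each packet has one unit-mean exponential length, which it keeps on all links. A packet of length $x$ generated at time $t-u$ has a journey to the last node ending by $t$ exactly when $Hx\le u$. By Poisson thinning, $\mathbb{E}[\Delta_H^*(t)]$ converges as $t\to\infty$ to
\[
m_H=\int_0^\infty\exp\Big(-\lambda\int_0^a(1-e^{-u/H})\,du\Big)da.
\]
Substituting $a=v\sqrt H$ and using dominated convergence gives $m_H\sim\sqrt{\pi H/(2\lambda)}$ as $H\to\infty$. By \eqref{envelope} and Theorem~\ref{thm4}, the optimal average age lies between $m_H$ and $4m_H$. The two models have the same transmission time distribution on each link, yet their optimal ages grow as $H$ and $\sqrt H$, respectively.

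\section{Conclusion}
For one flow in a store-and-forward network with arbitrary lengths, rates, and errors, age-optimality at all nodes costs a link speedup of exactly $4K$, where $K$ is the reordering degree. On error-free links with bounded rate variation, a constant factor in time-average age is achievable without speedup for any arrival order. We have not determined the best constants in Theorem~\ref{thm4} or the exact value of $\sigma^*(K,R)$ for finite $R$. We also leave open whether Theorem~\ref{thm3} holds for the expected age of a randomized policy at a fixed node.

\appendices
\section{Proof of Theorem~\ref{thm1}}\label{appA}
We first analyze a single lane. Lemmas~\ref{path}--\ref{cover} use only Steps 3--5 of Algorithm~\ref{alg1}, the fact that padded lengths are powers of two, and the fact that the gateway accepts all packets of the lane in order of their numbers. They do not involve generation times.

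We identify packets with their numbers. Finitely many events occur in any bounded interval. Simultaneous events are processed one at a time, with ends of attempts first. Let $\beta_e(t)$ be a lower bound on the rate that the lane receives on link $e$ whenever it has an attempt in progress there.

\begin{lemma}\label{path}
Suppose the gateway has accepted packet $k$ by the start of a timed path, and $\int_{u_i}^{w_i}\beta_{e_i}(t)\,dt\ge2y_k$ for all $i$. Then the last node of the path has accepted a packet $m\ge k$ by the end of the timed path.
\end{lemma}

The proof rests on two further lemmas. Packets are offered to a link in increasing order. A packet $k$ that has been offered to a link is \emph{settled} when an attempt for some packet $m\ge k$ first succeeds on that link.

\begin{lemma}\label{link}
Let packet $k$ be offered to link $e$.

(a) If $k$ is settled by packet $m$, then $y_m\le y_k$.

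(b) If $k$ is offered by time $u$, there is no error instant in $(u,w)$, and $\int_u^w\beta_e(t)\,dt\ge2y_k$, then $k$ is settled by time $w$.
\end{lemma}

\begin{proof}
Steps 4 and 5 preserve two invariants:
\begin{itemize}
\item[(I1)] Along $Q$, both the numbers and the padded lengths strictly increase.
\item[(I2)] If $Q$ is nonempty, an attempt is in progress and $r\le y_l$ for all $l\in Q$.
\end{itemize}
By (I1), an offer deletes a suffix of $Q$. By (I2), if the offer of $m$ begins a new attempt, then $m$ is left as the only listed packet. Hence every attempt is for the packet that is first in $Q$ when the attempt begins.

From the offer of $k$ until $k$ is settled, $Q$ contains a packet $l\ge k$ with $y_l\le y_k$. Indeed, an offer that deletes such a packet appends another one, and a removal in Step 5 would settle $k$. During this period, let $q$ be the first listed packet with $q\ge k$. By (I1), $y_q\le y_k$. If an attempt for a packet $m\ge k$ begins in this period, then $m=q$ at that moment. This proves (a).

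For (b), consider a time $t\in[u,w)$ at which $k$ is not settled. Let $V(t)$ be the number of bits the lane would still have to send to settle $k$ if there were no offers and no errors after $t$. In that case, the link would finish its current attempt, which may already have been hit by an error. It would then send the remaining listed packets in order.

Let $l_1,\ldots,l_d=q$ be the listed packets up to $q$. Their lengths are distinct powers of two, and $r\le y_{l_1}$. Induction on $i$ gives $r+y_{l_1}+\cdots+y_{l_i}\le2y_{l_i}$. Therefore
\[
V(t)\le r+y_{l_1}+\cdots+y_{l_d}\le2y_k.
\]
Since $(u,w)$ contains no errors, $V$ decreases at rate at least $\beta_e(t)$ between offers. It remains to show that the offer of a packet $m$ does not increase $V$.

Case 1: The current attempt is abandoned. Then $V$ becomes $y_m<r$, and before the offer it was at least $r$.

Case 2: The current attempt continues and will settle $k$. Then $V$ remains equal to $r$.

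Case 3: The current attempt continues and will not settle $k$. Then $V$ is $r+y_q$ plus the lengths of the packets ahead of $q$ that will still be listed after this attempt. If $q$ survives the offer, so do all packets ahead of it, and $V$ is unchanged. Otherwise, $m$ takes the place of $q$. Here $y_m\le y_q$, and every packet ahead of $m$ was ahead of $q$, so $V$ does not increase.

Thus $V$ reaches zero by time $w$.
\end{proof}

The next lemma explains why a node may reject lower-numbered packets even where several routes merge. It also shows that the loss from padding does not accumulate along a path.

\begin{lemma}\label{cover}
For every packet $k$ of the lane, the first packet $m\ge k$ that a node accepts satisfies $y_m\le y_k$.
\end{lemma}

\begin{proof}
Fix $k$ and use induction over the acceptance events. At the gateway, $m=k$. Now let $m$ be the first packet numbered at least $k$ that a node $j\ne0$ accepts, and suppose it came over link $(i,j)$. By Step 3, $m$ is also the first such packet delivered to $j$.

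Node $i$ accepted $m$ earlier. Let $k'$ be the first packet numbered at least $k$ that $i$ accepted. Then $k\le k'\le m$, and $y_{k'}\le y_k$ by induction. Link $(i,j)$ delivers packets in the order of their successful attempts, so $m$ is the packet that settles $k'$ on this link. Lemma~\ref{link}(a) gives $y_m\le y_{k'}\le y_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{path}]
Suppose the origin of $e_i$ has accepted a packet numbered at least $k$ by time $u_i$. This holds for $i=1$. Let $k'$ be the first such packet. By Lemma~\ref{cover}, $y_{k'}\le y_k$. By Lemma~\ref{link}(b), $k'$ is settled on $e_i$ by time $w_i$. So a packet numbered at least $k$ reaches the next node by time $w_i+p_{e_i}$. That node either accepts it or has already accepted a packet whose number is at least as large. Induction on $i$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
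We count the lanes by the patience sorting argument \cite{ad}. When a packet enters lane $d>1$, the last packet of lane $d-1$ precedes it and is strictly fresher. Tracing back gives $d$ kept packets whose generation times strictly decrease in order of arrival. Hence $d\le K$. None of them was discarded in Step 1, so their padded lengths also strictly decrease. There are at most $1+\lceil\log_2R\rceil$ distinct padded lengths. Thus at most $\sigma/4$ lanes are used, and we may take $\beta_e=4c_e$ in every lane.

Let packet $k$ have a journey to $j$ ending by time $t$. By Step 1, there is a kept packet $k'\le k$, possibly $k$ itself, with $s_{k'}\ge s_k$ and $y_{k'}\le y_k$. On each link of the journey,
\[
\int_{u_i}^{w_i}\beta_{e_i}(\tau)\,d\tau\ge4x_k>2y_{k'}.
\]
By Lemma~\ref{path}, node $j$ has accepted a packet $m\ge k'$ of the same lane by time $t$. Generation times are non-decreasing within a lane, so $s_m\ge s_k$. Hence $U_{j,\text{D-LGFS}}(t)\ge U_j^*(t)$.
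\end{proof}

\section{Proof of Theorem~\ref{thm2}}\label{appB}
We first work with abstract freshness levels on one error-free link of rate $\sigma$ and zero latency. A \emph{script} is a finite set of packets, each with an integer release time in $[0,T_0)$, a positive integer length, and a \emph{level} in $\{1,\ldots,\Lambda\}$. Higher levels are fresher. A packet of length $x$ released at time $t$ has \emph{deadline} $t+x$. It is \emph{late} if its deadline is at most $T_0$ and no packet of the same or a higher level has been delivered by then.

\begin{lemma}\label{game}
If $\sigma<4K$, there are integers $T_0,\Lambda$ and a finite set $\mathcal S$ of scripts with two properties. Each script is a union of $K$ streams, in each of which the levels increase in order of release. Every deterministic causal scheduler has a late packet on some script in $\mathcal S$. If $\sigma<(K+1)/2$, all lengths can be taken from $\{1,2,4,\ldots,2^{K-1}\}$.
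\end{lemma}

We need a finite form of the known lower bound for online bidding \cite{zcc,ckny}.

\begin{lemma}\label{bid}
For each $\alpha\in(0,4)$ there is an integer $n$ with the following property. If $S_1\subseteq\cdots\subseteq S_n\subseteq\{1,\ldots,n\}$ and the elements of each $S_m$ sum to at most $\alpha m$, then some $S_m$ has no element greater than or equal to $m$.
\end{lemma}

\begin{proof}
Suppose $\max S_m\ge m$ for all $m$. Put $v_0=0$, and put $v_{i+1}=\max S_{v_i+1}$ as long as $v_i<n$. The $v_i$ strictly increase, and $v_1,\ldots,v_{i+1}\in S_{v_i+1}$. Hence
\[
Z_{i+1}:=v_1+\cdots+v_{i+1}\le\alpha(v_i+1).
\]
In particular $v_{i+1}\le4(v_i+1)$, so the number of terms tends to infinity with $n$.

Fix $\alpha'\in(\alpha,4)$ and $i_0\ge2$ with $\alpha(1+1/i_0)\le\alpha'$. Since $v_i\ge i$, we have $Z_{i+1}\le\alpha'(Z_i-Z_{i-1})$ for $i\ge i_0$. The ratios $\gamma_i=Z_i/Z_{i-1}>1$ therefore satisfy
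\[
\gamma_{i+1}\le\alpha'(1-1/\gamma_i)\le\min\{4,\ \alpha'\gamma_i/4\},
\]
where we used $1-1/\gamma\le\gamma/4$. Thus $1<\gamma_{i_0+1+d}\le4(\alpha'/4)^d$. This bounds the number of terms independently of $n$, which is a contradiction for large $n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{game}]
We run $K$ streams on widely separated time scales and force each of them to use an average rate close to $4$. Fix $\alpha\in(\sigma/K,4)$ and take $n$ from Lemma~\ref{bid}. Put $b_i=B^{i-1}$. Choose the integer $B\ge2$, and then a multiple $T_0$ of $b_K$, so large that
\begin{equation}\label{choice}
K\alpha\Big(1-\frac{nb_K}{T_0}-\frac{\sigma n}{B}\Big)>\sigma.
\end{equation}

\emph{Levels.} The packets of stream $i$ have serial numbers $1,2,\ldots$ and are released in \emph{batches} of $n$. The packets of a batch have lengths $b_i,2b_i,\ldots,nb_i$, in serial order. Let $z_i(t)$ be the largest serial number of stream $i$ delivered by time $t$, or $0$ if there is none. A packet of stream $i$ with serial number $v$, released at time $t$, receives the label
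\[
\big(z_K(t),\ldots,z_{i+1}(t),\,v,\,0,\ldots,0\big).
\]
Its level is the lexicographic rank of this label in $\{0,\ldots,nT_0\}^K$.

Each $z_i$ is non-decreasing, so levels increase within a stream. For the same reason, every packet delivered by time $t$ has a label that is at most $z(t)=(z_K(t),\ldots,z_1(t))$ in every coordinate, and hence also lexicographically.

\emph{Release times.} Every stream releases a batch at time $0$. A batch of stream $i$ released at time $t$ is inspected at times $t+mb_i$ for $m=1,\ldots,n$. It is \emph{closed} at the first inspection at which one of the following holds:
\begin{itemize}
\item[(A)] a packet of a stream $i'>i$ was delivered in $(t,t+mb_i]$;
\item[(B)] the delivered packets of this batch have total length greater than $\alpha mb_i$;
\item[(C)] $m=n$.
\end{itemize}
The next batch of the stream is released at the closing time, if that time is less than $T_0$. Deliveries up to time $t$ do not depend on releases at time $t$, so the construction is well defined. It can produce only finitely many scripts, which form $\mathcal S$. A causal scheduler behaves in the same way when its resulting script is fixed in advance.

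\emph{Counting bits.} Suppose no packet is late. We claim that every batch closed by time $T_0$ satisfies (A) or (B) when it closes. Otherwise, neither condition holds at any of its $n$ inspections. Then $z_{i'}$ is constant on $[t,t+nb_i]$ for all $i'>i$. The $m$-th packet of the batch is not late, so its label is lexicographically at most $z(t+mb_i)$. The coordinates above $i$ agree, so $z_i(t+mb_i)$ is at least the serial number of that packet.

Let $S_m$ be the set of positions in the batch that have been delivered by time $t+mb_i$. We have shown that $\max S_m\ge m$ for all $m$. Since (B) never holds, the elements of $S_m$ sum to at most $\alpha m$. This contradicts Lemma~\ref{bid} and proves the claim.

The batches of stream $i$ closed by time $T_0$ have total duration at least $T_0-nb_K$. Each batch satisfying (A) contains its own delivery of a packet of length at least $Bb_i$. There are thus at most $\sigma T_0/(Bb_i)$ such batches, and their total duration is at most $\sigma nT_0/B$. Each of the other closed batches delivers more than $\alpha$ bits per unit of its duration. So stream $i$ delivers at least
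\[
\alpha\big(T_0-nb_K-\sigma nT_0/B\big)
\]
bits. By \eqref{choice}, the sum over all streams exceeds $\sigma T_0$, which is impossible.

\emph{Bounded lengths.} If $\sigma<(K+1)/2$, use the same construction with $n=1$, $B=2$, and $T_0=b_K$. Suppose no packet is late. The label comparison above shows that each of the $T_0/b_i$ batches of stream $i$ contains a delivery from a stream $i'\ge i$. So the number $N_i$ of such deliveries is at least $T_0/b_i$. With $b_0=0$, the total length delivered is
\[
\sum_{i=1}^K(b_i-b_{i-1})N_i\ge\frac{K+1}{2}\,T_0>\sigma T_0,
\]
which is again impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Take $T_0$, $\Lambda$, and $\mathcal S$ from Lemma~\ref{game}, and let $\Gamma=2M|\mathcal S|T_0$. Turn each script into an instance by starting it at time $\Gamma^{\Lambda+1}$ and giving a packet of level $\ell$ the generation time $\Gamma^{\Lambda+1}-\Gamma^{\Lambda+1-\ell}$. The reordering degree is at most $K$. If a packet of level $\ell$ is late, then at its deadline $t$,
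\[
\Delta_{1,P}(t)\ge\Gamma^{\Lambda+2-\ell},\qquad
0<\Delta_1^*(t)\le\Gamma^{\Lambda+1-\ell}+T_0.
\]
Since $T_0\le\Gamma$, this gives $\Delta_{1,P}(t)\ge(\Gamma/2)\Delta_1^*(t)$.

For each value of the policy's random numbers, a packet is late at one of the $|\mathcal S|T_0$ pairs of a script and a deadline. So for some fixed pair, this happens with probability at least $1/(|\mathcal S|T_0)$. For that pair, $\mathbb{E}[\Delta_{1,P}(t)]\ge M\Delta_1^*(t)$.
\end{proof}

\section{Proof of Theorem~\ref{thm3}}\label{appC}
We make the policy fail briefly at many relays, and then collect failures of the same kind at one destination. All links are error-free and have zero latency.

Let $D=\lceil6M\rceil$. For an integer $L$ chosen below, put $P_\ell=D^{L-\ell}$ for $0\le\ell\le L$, and let $T=P_0$. An \emph{$\ell$-block} is an interval $[iP_\ell,(i+1)P_\ell)\subseteq[0,T)$ with $i$ an integer. The $L$-blocks have length $1$ and are called \emph{slots}.

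The first half of each slot contains $J$ consecutive \emph{trials}. Each trial has its own relay. The only link into that relay comes from the gateway and has rate zero outside the trial. A trial \emph{fails at level} $\ell\in\{1,\ldots,L\}$ if both of the following hold:
\begin{itemize}
\item[(F1)] a packet generated at the start of the current $\ell$-block has a journey to the relay within the trial;
\item[(F2)] every packet that the policy delivers to the relay was generated at a multiple of $P_{\ell-1}$.
\end{itemize}
In addition, a \emph{filler} packet is generated and arrives at each multiple of $\eta=1/(4T)$. Fillers have a fixed length that is too large to be sent in any trial, even with speedup $\sigma$.

\begin{lemma}\label{trial}
There are $L$ and $\varepsilon>0$, depending only on $\sigma$, and a random choice of arrivals and relay link rates, independent of the policy, such that each trial fails at some level with probability at least $\varepsilon$, given the past. If $\sigma<4$, the arrivals can satisfy $a_k=s_k$.
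\end{lemma}

\begin{proof}
Condition on the past and on the policy's random numbers, so that the policy is deterministic.

Case 1: $\sigma<4$. Let $L=n$ be given by Lemma~\ref{bid} with $\alpha=\sigma$. At each integer time $t<T$, generate a packet that arrives at once. Its length is the least $\ell\ge1$ such that $P_\ell$ divides $t$. In each trial, choose $m$ uniformly from $\{1,\ldots,n\}$. Keep the link at a fixed rate until the integral of that rate reaches $m$, and then turn it off.

Let $S_m$ be the set of lengths that the policy delivers when $m$ is chosen. By causality, these sets are nested. The elements of $S_m$ sum to at most $\sigma m$. By Lemma~\ref{bid}, for some $m$ all delivered lengths are less than $m$, which gives (F2) at level $m$. The packet generated at the start of the current $m$-block has length at most $m$, which gives (F1). So we may take $\varepsilon=1/n$.

Case 2: $\sigma\ge4$. Apply Lemma~\ref{game} with an integer $K>\sigma/4$, and let $L=\Lambda$. In each trial, choose a script from $\mathcal S$ and a stopping time from $\{1,\ldots,T_0\}$, uniformly and independently. Play the script and turn off the link at the stopping time. Compress time, and raise the link rate correspondingly, so that the script fits in the trial. A packet of level $\ell$ is given the start of the current $\ell$-block as its generation time.

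In the $\nu$-th trial overall, also multiply all lengths and the link rate by $\theta^\nu$, where $0<\theta<1/(\sigma T_0)$. Packets from earlier trials are then too long to be delivered. Hence the policy acts as a causal scheduler for the script. By Lemma~\ref{game}, with probability at least $\varepsilon=1/(|\mathcal S|T_0)$, the stopping time is the deadline of a late packet. If its level is $\ell$, this packet gives (F1). Only lower levels have been delivered, which gives (F2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Choose $J$ so that $T(1-\varepsilon)^J\le1/M$. Add one destination for every choice of a level $\ell$, an $(\ell-1)$-block $I$, and one trial in each of the $D$ $\ell$-blocks inside $I$. This destination has links from the relays of those $D$ trials and from the gateway. The link from the gateway has rate zero during $I$. Otherwise, these links have a constant rate at which any packet takes at most $\eta$ time units without speedup. The graph and these rates do not depend on the random choices of Lemma~\ref{trial}.

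With probability at least $1-1/M$, every slot contains a failing trial. By averaging, we can fix the instance so that this still holds over the policy's random numbers. Assume that this event occurs.

We claim that for some $\ell$, there is an $(\ell-1)$-block $I$ each of whose $D$ sub-blocks contains a trial that fails at level $\ell$. If not, then $[0,T)$ contains a $1$-block with no failure at level $1$. That block contains a $2$-block with no failure at level $2$, and so on. We would reach a slot with no failure at any level, which proves the claim. This is the argument behind Brown's lemma \cite{brown}.

Write $I=[t_0,t_0+DP_\ell)$, and let $j$ be the destination of these $D$ failing trials. By (F2), every packet that the policy delivers to these relays was generated no later than $t_0$. The direct link to $j$ is off during $I$. Hence $\Delta_{j,P}(t)\ge t-t_0$ on $I$, and
\[
\int_0^T\Delta_{j,P}(t)\,dt\ge\tfrac12D^2P_\ell^2.
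\]
Let $\pi\in\Pi$ send each filler directly to $j$ whenever the direct link is on. Let it also forward the packet in (F1) through each of the $D$ relays. That packet reaches $j$ within the slot of its trial. So the age under $\pi$ is at most $2P_\ell$ on $[t_0,t_0+DP_\ell+\eta)$ and at most $2\eta$ elsewhere. Therefore
\[
\int_0^T\Delta_{j,\pi}(t)\,dt\le2P_\ell(DP_\ell+\eta)+2\eta T\le3DP_\ell^2.
\]
The ratio of the two integrals is at least $D/6\ge M$.
\end{proof}

\section{Proof of Theorem~\ref{thm4}}\label{appD}
The claim is immediate at the gateway, so let $j\ne0$. We show that a small value of $\Delta_j^*$ is always followed by a proportionally small age under the policy.

\begin{lemma}\label{shift}
In a $\rho$-regular network with speedup $1$, let $P$ be R-LGFS and $C=13\rho$. Alternatively, let arrivals be in order, let $P$ be D-LGFS, and let $C=4\rho$. For all $t\ge0$ and $\delta>0$, if $\Delta_j^*(t)\le\delta$, then
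\[
\Delta_{j,P}(t+C'\delta)\le C\delta,
\]
where $C'=12\rho$ for R-LGFS and $C'=4\rho-1$ for D-LGFS.
\end{lemma}

\begin{proof}
If $t\le\delta$, the claim follows from $U_{j,P}\ge0$. Otherwise, some packet $k$ with $s_k\ge t-\delta$ has a journey to $j$ that ends by time $t$. Then $a_k-s_k\le\delta$, and the links of the journey satisfy
\[
\phi:=\sum_i\big(x_k/\bar c_{e_i}+p_{e_i}\big)\le t-a_k\le\delta.
\]
In both cases there is a single lane, so we may take $\beta_e=\bar c_e/\rho$. Give link $e_i$ an interval of length $4\rho x_k/\bar c_{e_i}$. This yields a timed path of duration at most $4\rho\phi$, with any starting time, on which every link can send $4x_k>2\langle x_k\rangle$ bits.

\emph{D-LGFS.} Start this timed path at $a_k$ and apply Lemma~\ref{path} as in the proof of Theorem~\ref{thm1}. Node $j$ receives a packet generated no earlier than $t-\delta$ by time $a_k+4\rho\phi\le t+(4\rho-1)\delta$. This proves the claim.

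\emph{R-LGFS.} Let $A=\langle4\rho\delta\rangle<8\rho\delta$, and let $t_1$ be the first multiple of $A$ at or after $t$. Either $a_k=s_k$, or $g_k\le A$ and $t_1$ is a multiple of $g_k$. In both cases, $k$ is admitted by time $t_1$. Let $\hat k$ be its last copy injected at or before $t_1$.

Apply Lemma~\ref{path} to $\hat k$, with the timed path starting at $t_1$. By time $t_1+4\rho\delta\le t_1+A$, node $j$ has accepted a copy $m\ge\hat k$. A transmission takes positive time, so $m$ was injected before $t_1+A$. We show that $m$ was generated no earlier than $t-\rho\delta$.

Case 1: $m$ was injected at or before $t_1$. If it was injected at the same time as $\hat k$, then it is at least as fresh as $k$, by the order of injection. If it was injected later, then $k$ was not repeated at that time, so every copy injected then is fresher than $k$. Either way, $m$ was generated no earlier than $s_k\ge t-\delta$.

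Case 2: $m$ was injected at a time $\tau\in(t_1,t_1+A)$. Then $m$ is at least as fresh as some packet $l$ admitted at $\tau$. If $a_l=s_l$, then $s_l=\tau>t$. Otherwise, $g_l\le A/2$, because $\tau$ is a multiple of $g_l$ but not of $A$. It follows that $t_1$ is a multiple of $g_l$. Since $l$ was not admitted by $t_1$, we have $a_l>t_1$. Therefore
\[
s_l\ge a_l-g_l/4>t_1-A/8>t-\rho\delta.
\]

Finally, $t_1+4\rho\delta<t+12\rho\delta$. Hence $\Delta_{j,P}(t+12\rho\delta)\le13\rho\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm4}]
Fix $\delta>0$, and suppose that $\tau\le T$ and $\Delta_{j,P}(\tau)>C\delta$. Since $\Delta_{j,P}(\tau)\le\tau$ and $C'\le C$, the time $\tau-C'\delta$ lies in $[0,T]$. By Lemma~\ref{shift}, $\Delta_j^*(\tau-C'\delta)>\delta$.

Translation preserves Lebesgue measure. So if $\tau$ is uniform on $[0,T]$, then
\[
\mathbb{P}\{\Delta_{j,P}(\tau)/C>\delta\}\le\mathbb{P}\{\Delta_j^*(\tau)>\delta\}
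\]
for all $\delta>0$, and also for $\delta=0$ by taking a limit. Thus $\Delta_{j,P}(\tau)/C$ is stochastically smaller than $\Delta_j^*(\tau)$. Taking expectations of $h$ gives \eqref{penalty} and its in-order version.
\end{proof}

\end{document}
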